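\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\NASH}{\mathrm{NASH}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\NPPP}{\mathrm{NP}^{\mathrm{PP}}}

\title{Group Representation and Counting Complexity\\ of the Cohesive Nash Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cohesive Nash Rule (CNASH) of Chingoma, Grossi, Lindeboom and Maly maximizes the product, over all cohesive groups, of the number of represented members. It is known to represent at least one member of each group. We ask how much more it guarantees, and at what computational price. First, under every CNASH committee the represented shares of the cohesive groups have geometric mean at least $\e^{-\gamma}>0.561$, where $\gamma$ is Euler's constant. No rule can guarantee a constant above $1-1/\e\approx0.632$. A randomized polynomial-time algorithm attains $\e^{-\gamma}-\epsilon$, which gives a constant-factor approximation of the optimal geometric mean. For the harmonic mean, the best guarantee of any rule is exactly $1/2$, and for lower power means it is zero. Second, determining CNASH winners is $\NPPP$-hard, and $\PP$-hard even with two seats, so it lies outside the polynomial hierarchy unless that hierarchy collapses. For computing the optimal product up to a factor $1-\epsilon$ we give matching upper bounds, and a polynomial-time algorithm on the Candidate Interval and Voter Interval domains.
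\end{abstract}

\section{Introduction}
A committee that summarizes the opinions of a population should speak for the communities within it. In approval-based committee voting with $n$ voters and $k$ seats, such a community is modelled as a \emph{cohesive group}: at least $n/k$ voters who agree on a candidate. Justified Representation (JR) promises a representative to one member of each cohesive group. Semi-Strong JR (SSJR) promises one to every member, but this promise cannot always be kept \citep{aziz17}.

\citet{cglm26} recently proposed a compromise. Their Cohesive Nash Rule (CNASH) treats each cohesive group as an agent whose utility is its number of represented members, and maximizes Nash welfare. The rule satisfies JR, and it satisfies SSJR whenever that is feasible. A compromise matters most when SSJR is infeasible, however, and there these facts secure just one voter per group. We therefore ask: \emph{what share of the cohesive groups' members does CNASH represent, and what does it take to elect such a committee?}

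\paragraph{Representing cohesive groups: state of the art}
The closest guarantee concerns the worst-off group. \citet{tzz25} show that the greedy Chamberlin-Courant algorithm represents a $1/k$ share of every cohesive group, and that the best minimum share is NP-hard to approximate within $(1/k)^{1-\epsilon}$. For the geometric mean of the shares, which is what CNASH maximizes, we know of no earlier bound of better order than $1/k$. Lotteries over committees have been used to obtain stability in expectation \citep{cjmw20} and guarantees on the expected number of approved winners \citep{alsvw23}.

On the computational side, \citet{cglm26} prove that it is NP-hard to decide whether a given Nash score can be reached. They leave membership in NP open, suggest approximation as future work, and use a simplified rule in their experiments. The complexity of counting cohesive groups was studied by \citet{jf22}. The classical hard voting rules sit low in the polynomial hierarchy: winner determination is $\Theta_2^p$-complete for Dodgson \citep{hhr97}, Kemeny \citep{hsv05} and Chamberlin-Courant \citep{sdm20}. Deciding whether Average JR can be satisfied is $\Sigma_2^p$-complete \citep{at26}. See \citet{h18} for a discussion of $\NPPP$ in computational social choice.

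\subsubsection*{Our contribution}
We make three contributions. First, we show that CNASH represents a constant share of the cohesive groups' members in geometric mean, whatever the committee size. The best such constant lies between $\e^{-\gamma}\approx0.561$ and $1-1/\e\approx0.632$; we do not close this gap. We also determine how much weight a mean can put on badly represented groups before constant guarantees disappear. The power mean with exponent $p$ admits a positive constant guarantee exactly when $p\ge-1$, and at $p=-1$ the optimal constant is $1/2$ (Theorem~\ref{thm:means}). The lower bounds come from one potential argument, which works for arbitrary weights on the groups.

Second, we locate the computational difficulty of the rule. The threshold problem of \citet{cglm26}, with its threshold in binary, does belong to NP. Yet deciding whether a candidate wins is $\NPPP$-hard, and it is $\PP$-hard for $k=2$, where all committees can be listed (Theorem~\ref{thm:winner}). We are not aware of another deterministic committee rule in the literature with this property. For near-optimal committees we prove matching upper bounds (Theorem~\ref{thm:near}).

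Third, we give two ways around this hardness. The optimal geometric mean can be approximated within $\e^{-\gamma}-\epsilon$ in randomized polynomial time, while ratio $1-1/\e+\epsilon$ is NP-hard (Theorem~\ref{thm:approx}). On the Candidate Interval and Voter Interval domains, even the product itself can be optimized to exponential precision (Theorem~\ref{thm:domains}). Proofs are in the Appendix.

\section{Preliminaries}
An instance has a set $N$ of $n$ voters, a set $C$ of $m$ candidates, an approval set $A(i)\subseteq C$ for each voter $i$, and a committee size $k\le m$. A committee is a set of $k$ candidates. We write $N_c$ for the set of voters who approve $c$, called its \emph{support}, and $q=n/k$ for the quota. A set $W\subseteq C$ \emph{represents} the voters in $R(W)=\bigcup_{c\in W}N_c$.

\begin{definition}[\textbf{Cohesive groups, JR and SSJR}, \citealp{aziz17}]
A set $S\subseteq N$ is \emph{cohesive} if $|S|\ge q$ and $S\subseteq N_c$ for some $c\in C$. Let $\Coh$ be the family of cohesive sets. A committee $W$ satisfies JR if every $S\in\Coh$ meets $R(W)$, and SSJR if every $S\in\Coh$ is contained in $R(W)$.
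\end{definition}

Thus $W$ satisfies JR exactly when $|N_c\setminus R(W)|<q$ for all $c$. Whenever we average over cohesive groups, we assume that at least one exists.

\begin{definition}[\textbf{Cohesive Nash Rule}, \citealp{cglm26}]
A \emph{CNASH committee} is a committee that maximizes
\[
\NASH(W)=\prod_{S\in\Coh}|S\cap R(W)|.
\]
We denote the maximum by $\opt$.
\end{definition}

The product can have exponentially many factors. To compare instances we normalize it, as is usual for Nash welfare.

\begin{definition}[\textbf{Mean share}]
The \emph{share} of $S\in\Coh$ under $W$ is $s_S(W)=|S\cap R(W)|/|S|$, and $u_S(W)=1-s_S(W)$ is its unrepresented share. For $p\ne0$ let
\[
\Sh_p(W)=\Big(\frac1{|\Coh|}\sum_{S\in\Coh}s_S(W)^p\Big)^{1/p},
\qquad\text{and let}\qquad
\Sh_0(W)=\Big(\prod_{S\in\Coh}s_S(W)\Big)^{1/|\Coh|}.
\]
For $p<0$ we set $\Sh_p(W)=0$ if some share is zero.
\end{definition}

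On a fixed instance, $\Sh_0$ is proportional to $\NASH^{1/|\Coh|}$, so its maximizers are the CNASH committees. For $p\le0$, the condition $\Sh_p(W)>0$ is JR and the condition $\Sh_p(W)=1$ is SSJR.

We use two complete problems. Deciding whether more than half of all $z$ satisfy a Boolean formula $\xi(z)$ is $\PP$-complete. Deciding whether there is a $w$ such that more than half of all $z$ satisfy $\xi(w,z)$ is $\NPPP$-complete \citep{lgm98}. Oracles for $\PP$ and for $\#\mathrm P$ are interchangeable, and $\mathrm P^{\PP}$ contains the polynomial hierarchy \citep{toda91}.

\section{Guaranteed shares}\label{sec:shares}
In this section we determine which shares can be promised on every instance. Let $g(p)$ be the infimum, over all instances with any committee size, of $\max_W\Sh_p(W)$. Let $\gamma=0.5772\ldots$ be Euler's constant.

\begin{theorem}\label{thm:means}
The following hold.
\begin{enumerate}
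\item Every CNASH committee $W$ has $\Sh_0(W)\ge\e^{-\gamma}$. Moreover, $g(0)\le1-1/\e$.
\item $g(-1)=1/2$.
\item $g(p)=0$ for every $p<-1$.
\end{enumerate}
\end{theorem}

Since power means are nondecreasing in $p$, we have $g(p)>0$ exactly when $p\ge-1$. The lower bounds are special cases of a weighted statement.

\begin{theorem}\label{thm:weighted}
Let $\mu$ be a probability distribution on $\Coh$ and let $\alpha\in(0,1)$. Each of the following inequalities is satisfied by some JR committee $W$, which may differ from item to item.
\begin{enumerate}
\item $\E_{S\sim\mu}[\ln s_S(W)]\ge-\gamma$.
\item $\E_{S\sim\mu}[1/s_S(W)]\le2$.
\item $\Pr_{S\sim\mu}[s_S(W)\ge\alpha]\ge1+\ln(1-\alpha)$.
\end{enumerate}
\end{theorem}

The third item gives a guarantee for a relaxation of the SSJR-score of \citet{cglm26}. That score is the fraction of candidates with $|N_c|\ge q$ whose supporters are all represented. If an $\alpha$ share of the supporters suffices, a score of $1+\ln(1-\alpha)$ is always compatible with JR. Since the weights are arbitrary, we also obtain a guarantee for each individual group.

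\begin{corollary}\label{cor:lottery}
Every instance has a lottery over JR committees under which $\E[1/s_S(W)]\le2$ for every cohesive group $S$.
\end{corollary}

We now describe the method. Electing a candidate with $q$ unrepresented supporters is harmless, because the number of unrepresented voters then falls by a full quota. Eventually, however, we must spend seats on groups that are already partly represented, and seats become scarce. We track this scarcity by a number $\rho\in[0,1]$, a lower estimate of the number of remaining seats per quota of unrepresented voters. A group with unrepresented share $u$ is assigned a potential $V(u,\rho)$, which equals its actual loss when $\rho=0$. The potentials act as a pessimistic estimator in the spirit of \citet{r88}.

\begin{definition}[\textbf{Admissible pair}]
For functions $\psi,a:[0,1)\to[0,\infty)$ put $V(u,\rho)=\psi(u)-\rho u^2a(u)$. The pair $(\psi,a)$ is \emph{admissible} if
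\begin{equation}\label{eq:adm}
V(u,\rho)-V(u',\rho)\ \ge\ (1-\rho u)\,a(u)\,(u-u')
\end{equation}
for all $0\le u'\le u<1$ and $\rho\in[0,1]$. Its \emph{value} is $\sup_{0\le u<1}V(u,1)$.
\end{definition}

Write $\Phi(W,\rho)=\E_{S\sim\mu}[V(u_S(W),\rho)]$. For each $T\in\Coh$ fix a candidate $c_T$ with $T\subseteq N_{c_T}$.

\begin{algorithm}[h]
\SetAlgoNoLine
\KwIn{An instance, a distribution $\mu$ on $\Coh$, an admissible pair $(\psi,a)$.}
\KwOut{A committee $W$.}
$W\gets\emptyset$\;
\While{some candidate $c$ has $|N_c\setminus R(W)|\ge q$}{$W\gets W\cup\{c\}$\;}
$t\gets k-|W|$ and $M\gets t$\;
\While{$t\ge1$}{
Choose $T$ with $\mu(T)>0$ that minimizes $\Phi\big(W\cup\{c_T\},\frac{t-1}{M-u_T(W)}\big)$\;
$M\gets M-u_T(W)$, then $W\gets W\cup\{c_T\}$ and $t\gets t-1$\;
}
Fill any remaining seats arbitrarily\;
\caption{\textsc{scarcity-greedy}}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:potential}
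Algorithm~\ref{alg:main} returns a JR committee $W$ for which $\E_{S\sim\mu}[\psi(u_S(W))]$ is at most the value of $(\psi,a)$.
\end{lemma}

\section{Hardness and approximation}\label{sec:hard}
We turn to the cost of running CNASH, and begin with the question left open by \citet{cglm26}.

\begin{proposition}\label{prop:np}
Given an instance and an integer $t$ in binary, deciding whether $\opt\ge t$ is NP-complete.
\end{proposition}

For most scoring rules, such a result lets us find a winner by binary search with an NP oracle. Here $\opt$ can have exponentially many bits, so that argument is unavailable. Its conclusion also fails, unless the polynomial hierarchy collapses.

\begin{definition}[\textbf{CNASH winner problem}]
Given an instance and a candidate $c$, decide whether $c$ belongs to some CNASH committee.
\end{definition}

\begin{theorem}\label{thm:winner}
The CNASH winner problem is $\NPPP$-hard. For every fixed $k\ge2$ it is $\PP$-hard.
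\end{theorem}

The hardness persists if we accept a committee whose score is nearly optimal, and for that task our bounds match.

\begin{theorem}\label{thm:near}
Consider the task of finding a committee with $\NASH(W)\ge(1-\epsilon)\opt$, given an instance and a rational $\epsilon\in(0,1/2]$ in binary. It is $\NPPP$-hard, even for $\epsilon=1/2$, and solvable in polynomial time with an $\NPPP$ oracle. For every fixed $k\ge2$, both statements hold with $\PP$ in place of $\NPPP$.
\end{theorem}

In particular, CNASH committees cannot be obtained from integer linear programs constructed in polynomial time, even for $k=2$, unless the polynomial hierarchy collapses. We do not prove a matching upper bound for exact winners. The natural approach has to compare products of powers with binary exponents, which is not known to be possible in polynomial time \citep{esy14}.

Both theorems follow from the next lemma, which says that CNASH can maximize an arbitrary counting function using one seat per input bit.

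\begin{lemma}\label{lem:reduction}
Let $k\ge2$, let $\varphi(y,z)$ be a Boolean circuit with $y\in\{0,1\}^k$, and put $f(y)=|\{z:\varphi(y,z)=1\}|$. In polynomial time one can construct an instance with committee size $k$ and distinguished candidates $c_{i,b}$, for $i\in[k]$ and $b\in\{0,1\}$, with the following property. Every committee with $\NASH(W)\ge\opt/2$ equals $W_y=\{c_{1,y_1},\dots,c_{k,y_k}\}$ for some $y$ that maximizes $f$.
\end{lemma}

The difficulty is that a group only registers \emph{how many} of its members are represented, whereas $f$ depends on the whole vector $y$. We arrange the groups so that their contributions to $\ln\NASH(W_y)$ form a $k$-th finite difference of the logarithm for each $x\in\{0,1\}^k$, with weight $f(x)$. This difference vanishes unless $x=y$.

Although the rule is very hard to run, its guarantee from Theorem~\ref{thm:means} can be approached efficiently.

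\begin{theorem}\label{thm:approx}
Let $\epsilon>0$.
\begin{enumerate}
\item A randomized algorithm running in time polynomial in $n$, $m$ and $1/\epsilon$ returns a JR committee that has $\Sh_0(W)\ge\e^{-\gamma}-\epsilon$ with probability at least $2/3$. As $\Sh_0\le1$, this is an $(\e^{-\gamma}-\epsilon)$-approximation for maximizing $\Sh_0$.
\item It is NP-hard to approximate the maximum of $\Sh_0$ within $1-1/\e+\epsilon$.
\end{enumerate}
\end{theorem}

\section{CNASH on restricted domains}\label{sec:domains}
An instance is Candidate Interval (CI) if some order of the candidates makes every approval set consecutive. It is Voter Interval (VI) if some order of the voters makes every support consecutive. Such orders can be found in polynomial time \citep{el15}. \citet{cglm26} maximize the SSJR-score efficiently on both domains. On CI they use a dynamic program over consecutive committee members. Combining that idea with an inclusion-exclusion identity handles all cohesive groups at once.

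\begin{theorem}\label{thm:domains}
On the CI and VI domains, for any $\epsilon\in(0,1)$, a committee with $\NASH(W)\ge(1-\epsilon)\opt$ can be found in time polynomial in $n$, $m$ and $\log(1/\epsilon)$.
\end{theorem}

\section{Conclusions}
The Cohesive Nash Rule gives cohesive groups a share of more than $56\%$ in geometric mean, even when SSJR is infeasible. Running it requires the power of counting, while almost the same guarantee is available in randomized polynomial time. Two gaps remain. We conjecture that $g(0)=1-1/\e$, and we do not know whether the exact winner problem is solvable in polynomial time with an $\NPPP$ oracle. It would also be useful to derandomize the algorithm of Theorem~\ref{thm:approx}.

\appendix

\section{Supplementary material to Section~\ref{sec:shares}}\label{app:shares}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Write $U=N\setminus R(W)$ for the current set of unrepresented voters. The first loop is the greedy JR procedure of \citet{aziz17}. Each round removes at least $q$ voters from $U$, so the loop ends with $t\ge0$ and $|U|\le tq$. From then on every cohesive group has a represented member. Hence the output satisfies JR, and $u_S(W)<1$ for all $S\in\Coh$. If $t=0$ at this point, then $U=\emptyset$ and the loss is $\psi(0)=V(0,1)$, as required. Assume $t\ge1$.

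The second loop maintains
\[
M\ge t,\qquad M>0,\qquad |U|\le Mq.
\]
Indeed, $M$ falls by $u_T(W)<1$ while $t$ falls by one, and $U$ loses at least $u_T(W)|T|\ge u_T(W)q$ voters. We claim that $\Phi(W,t/M)$ never increases. This suffices: initially $t/M=1$, so $\Phi$ is at most the value of the pair, and finally $t/M=0$, so $\Phi=\E_\mu[\psi(u_S(W))]$. Filling the remaining seats does no harm, since $\psi$ is nondecreasing by \eqref{eq:adm}.

\emph{The effect of one choice.} Fix a round. Abbreviate $u_S=u_S(W)$, $a_S=a(u_S)$ and $\mu_S=\mu(S)$, and put
\[
\rho=\frac tM,\qquad \rho_T=\frac{t-1}{M-u_T}\in[0,1),\qquad
\Delta_T=\Phi(W\cup\{c_T\},\rho_T)-\Phi(W,\rho).
\]
We must find $T$ with $\mu_T>0$ and $\Delta_T\le0$. From $t=\rho_T(M-u_T)+1$ we get $\rho-\rho_T=(1-\rho_Tu_T)/M$. Define
\[
\sigma=\sum_S\mu_Sa_Su_S^2,\qquad \delta_{ST}=\frac{q\,|S\cap T\cap U|}{|S|\,|T|}.
\]
Replacing $\rho$ by $\rho_T$ raises $\Phi$ by $(\rho-\rho_T)\sigma$. Adding $c_T$ then lowers $u_S$ by at least $|S\cap T\cap U|/|S|\ge\delta_{ST}$. Applying \eqref{eq:adm} at $\rho_T$ and dividing by $1-\rho_Tu_T>0$ gives
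\begin{equation}\label{eq:step}
\frac{\Delta_T}{1-\rho_Tu_T}\ \le\ \frac{\sigma}{M}-\sum_S\mu_Sa_S\,\frac{1-\rho_Tu_S}{1-\rho_Tu_T}\,\delta_{ST}.
\end{equation}
If $\sigma=0$, every $T$ works. Assume $\sigma>0$.

\emph{Averaging over the choices.} Put $b_S=\mu_Sa_Su_S$, so that $\sigma=\sum_Sb_Su_S$. From now on all sums range over groups with $b_S>0$; dropping the other terms only weakens \eqref{eq:step}. Multiply \eqref{eq:step} by $b_Tu_T$ and sum over $T$:
\begin{equation}\label{eq:avg}
\sum_T\frac{b_Tu_T\,\Delta_T}{1-\rho_Tu_T}\ \le\ \frac{\sigma^2}{M}-\sum_{S,T}b_Sb_T\,r_{ST}\,\delta_{ST},
\qquad r_{ST}=\frac{u_T(1-\rho_Tu_S)}{u_S(1-\rho_Tu_T)}>0.
\end{equation}
Since $\rho_T$ is a nondecreasing function of $u_T$,
\[
(1-\rho_Tu_S)(1-\rho_Su_T)-(1-\rho_Tu_T)(1-\rho_Su_S)=(\rho_T-\rho_S)(u_T-u_S)\ge0.
\]
Thus $r_{ST}r_{TS}\ge1$, and so $r_{ST}+r_{TS}\ge2$. As $\delta$ is symmetric and nonnegative, the Cauchy-Schwarz inequality yields
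\[
\sum_{S,T}b_Sb_Tr_{ST}\delta_{ST}\ \ge\ \sum_{S,T}b_Sb_T\delta_{ST}
= q\sum_{i\in U}\Big(\sum_{S\ni i}\frac{b_S}{|S|}\Big)^2
\ \ge\ \frac{q}{|U|}\Big(\sum_Sb_Su_S\Big)^2\ \ge\ \frac{\sigma^2}{M}.
\]
The right side of \eqref{eq:avg} is therefore at most zero, and some $\Delta_T$ on the left is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
We apply Lemma~\ref{lem:potential} to three pairs. Both sides of \eqref{eq:adm} are affine in $\rho$, so it is enough to check it for $\rho\in\{0,1\}$ and $u'<u$.

1. Let $Z$ be exponentially distributed with mean $1$, and put $Y_u=1-u+uZ$. Take
\[
\psi(u)=-\ln(1-u),\qquad a(u)=\E[1/Y_u],
\]
and write $F(u)=\E[\ln Y_u]=\int_0^\infty\e^{-z}\ln(1-u+uz)\,dz$. Integration by parts and differentiation under the integral give, respectively,
\[
u\,a(u)=\psi(u)+F(u),\qquad uF'(u)=\E\Big[\frac{Y_u-1}{Y_u}\Big]=1-a(u).
\]
By Jensen's inequality $F(u)\le\ln\E[Y_u]=0$, so $a(u)\le\psi(u)/u$. Since $\psi$ is convex and $\psi(0)=0$,
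\[
\psi(u)-\psi(u')\ \ge\ (u-u')\psi(u)/u\ \ge\ a(u)(u-u').
\]
This is \eqref{eq:adm} for $\rho=0$. For $\rho=1$ we have $V(u,1)=(1-u)\psi(u)-uF(u)$, whose derivative is
\[
1-\psi(u)-F(u)-(1-a(u))=(1-u)a(u)=\E\Big[\Big(1+\frac{u}{1-u}Z\Big)^{-1}\Big].
\]
The last expression is positive and decreasing in $u$. So $V(\cdot,1)$ is increasing and concave, and concavity gives \eqref{eq:adm} for $\rho=1$. The value of the pair is
\[
\lim_{u\to1}V(u,1)=-\E[\ln Z]=\gamma,
\]
by dominated convergence, as $|\ln Y_u|\le|\ln Z|$. Finally, $\psi(u_S)=-\ln s_S$.

2. Take $\psi(u)=u/(1-u)$ and $a(u)=1/(1-u)$. For $\rho=0$,
\[
\psi(u)-\psi(u')=\frac{u-u'}{(1-u)(1-u')}\ge a(u)(u-u').
\]
For $\rho=1$ we have $V(u,1)=u$, and \eqref{eq:adm} holds with equality. The value is $1$, and $1/s_S=1+\psi(u_S)$.

3. Put $\beta=1-\alpha$. For $u\le\beta$ take $\psi(u)=a(u)=0$. For $u>\beta$ take $\psi(u)=1+\ln(u/\beta)$ and $a(u)=1/u$, so that $V(u,\rho)=1-\rho u+\ln(u/\beta)$. If $u\le\beta$, then \eqref{eq:adm} is trivial. If $\beta<u'$, it follows from concavity, since the derivative of $V(\cdot,\rho)$ at $u$ is $(1-\rho u)/u$. If $u'\le\beta<u$, it follows from $V(u,\rho)\ge1-\rho u\ge(1-\rho u)(u-u')/u$. The value is $\ln(1/\beta)$, and $\psi(u_S)\ge1$ whenever $s_S<\alpha$.
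\end{proof}

For the upper bounds we use a standard set system from maximum coverage.

\begin{lemma}\label{lem:omega}
For integers $d,k\ge2$, let $\Omega$ consist of the $d$-element subsets of $[dk]$, and put $\Omega_j=\{\omega\in\Omega:j\in\omega\}$. The $dk$ sets $\Omega_j$ are distinct and have size $|\Omega|/k$, and each $\omega$ lies in $d$ of them. Any $i\le k$ of them leave at least a $\theta^i$ fraction of $\Omega$ uncovered, where $\theta=1-\frac{d}{(d-1)k}$. Moreover, $0\le\theta\le1-1/k$, and $\theta^k\to1/\e$ as $d,k\to\infty$.
\end{lemma}
\begin{proof}
The uncovered fraction is $\prod_{j=0}^{i-1}\big(1-\frac d{dk-j}\big)$, and each factor is at least $\theta$. The other claims are immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
Theorem~\ref{thm:weighted} with uniform $\mu$ gives $g(0)\ge\e^{-\gamma}$ and $g(-1)\ge1/2$. Since CNASH committees maximize $\Sh_0$, each of them has $\Sh_0(W)\ge\e^{-\gamma}$.

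Next take $\Omega$ as the voter set and the sets $\Omega_j$ as the supports. These are exactly the cohesive groups. They have equal sizes and cover all voters equally often, so their arithmetic mean share is $|R(W)|/n\le1-\theta^k$. The geometric mean is no larger. Letting $d,k\to\infty$ gives $g(0)\le1-1/\e$.

Finally, for $k\ge2$ take $k+1$ candidates. One voter approves all of them, and each candidate has $k-1$ further supporters who approve nothing else. Then $n=k^2$ and $q=k$, so the cohesive groups are the $k+1$ supports. Every committee gives share $1$ to $k$ of them and share $1/k$ to the last. For $p<0$ this means
\[
\Sh_p(W)=\Big(\frac{k+k^{-p}}{k+1}\Big)^{1/p}.
\]
As $k\to\infty$, this tends to $1/2$ for $p=-1$ and to $0$ for $p<-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lottery}]
As in \citet{cjmw20}, we use a zero-sum game. One player chooses a JR committee $W$ and pays $1/s_S(W)$ to the other, who chooses $S\in\Coh$. The game is finite and so are its payoffs. By Theorem~\ref{thm:weighted}, every mixed strategy of the second player has a response with expected payment at most $2$. The minimax theorem gives the lottery.
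\end{proof}

\section{Supplementary material to Section~\ref{sec:hard}}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
NP-hardness is proved by \citet{cglm26}. We show how to test $\NASH(W)\ge t$ in polynomial time. If $W$ violates JR, its score is zero. Otherwise all factors are at least one. Let $b$ be the bit length of $t$. For a candidate $c$, let $\mathcal F_c$ consist of the sets $S\subseteq N_c$ with $|S|\ge q$ and $|S\cap R(W)|\ge2$. This family is closed under taking supersets within $N_c$. Hence a graph search that starts from $N_c$ and deletes one voter at a time either lists $\mathcal F_c$ or finds $b$ of its members, in time polynomial in $n$ and $b$.

If the search finds $b$ members for some $c$, then $\NASH(W)\ge2^b>t$. Otherwise we have listed the fewer than $mb$ groups whose factor exceeds one. We remove duplicates and multiply.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
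We encode a formula in the election, and replace each literal by a large block of voters so that satisfying assignments dominate the count. This kind of amplification is standard in counting reductions \citep[e.g.,][]{jvv86}.

\paragraph{The formula.}
Call a triple $(x,z,D)$ with $x\in\{0,1\}^k$ and $D\subseteq[k]$ \emph{valid} if either $k-|D|$ is even and $\varphi(x,z)=1$, or $k-|D|$ is odd and $\varphi(x,z)=0$. The indicator of validity is
\begin{equation}\label{eq:valid}
\mathbf 1[k-|D|\text{ is odd}]+(-1)^{k-|D|}\varphi(x,z).
\end{equation}
Build a circuit that tests validity and also computes, for all $i\in[k]$ and $b\in\{0,1\}$, the bit
\[
d_{i,b}=\mathbf 1[i\in D\text{ and }x_i=b].
\]
Introduce a variable for each input and gate. This gives a CNF formula with at most three literals per clause whose satisfying assignments correspond bijectively to the valid triples. Its $r$ variables include the $2k$ variables $d_{i,b}$.

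A set of literals is \emph{forbidden} if it is a complementary pair, or if it consists of the negations of the literals of one clause. A set of literals with no forbidden subset has at most $r$ elements. Those with exactly $r$ elements are the sets of true literals of the satisfying assignments.

\paragraph{The election.}
For an integer $L\ge2$ chosen below, take the following disjoint sets of voters.
\begin{itemize}
\item A block $X_\ell=\{\ell\}\times[L]$ for each of the $2r$ literals $\ell$. Let $X$ be their union.
\item Sets $P_1,\dots,P_k$, each of size $10k|X|$. Put $B=|X|+\sum_i|P_i|$.
\item A set $H$ of size $16B^2$.
\end{itemize}
There are two kinds of candidates.
\begin{itemize}
\item The \emph{choice candidate} $c_{i,b}$ has support $H\cup P_i\cup\{(d_{i,b},1)\}$.
\item For each forbidden set, and each set $Y$ consisting of one voter from the block of each of its literals, a \emph{test candidate} has support $H\cup(X\setminus Y)$.
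\end{itemize}
Let $L\ge2$ be least such that
\begin{equation}\label{eq:L}
\Lambda:=2^L-1\ \ge\ 8\cdot3^r(2n)^k\ln n.
\end{equation}
Here $n=16B^2+B=O(r^6L^2)$ and $k\le r$, so $L=O(r\log r)$. Each forbidden set gives at most $L^3$ candidates. Hence the construction takes polynomial time.

Call a set of voters \emph{large} if it has at least $q$ members. Every committee represents all of $H$. We need two further facts.
\begin{enumerate}
\item[(a)] A large set has at least $q/2$ members in $H$. This holds because $k\le B$ implies $q\ge16B$.
\item[(b)] At least $2^{|H|}/4$ subsets of $H$ are large. Indeed, $k\ge2$ gives $q\le|H|/2+B/2$. A uniformly random subset of $H$ has size at least $|H|/2$ with probability at least $1/2$. There are at most $B$ integers in $[|H|/2,q)$, and each occurs as the size with probability at most $|H|^{-1/2}=1/(4B)$.
\end{enumerate}

\paragraph{Only the committees $W_y$ are nearly optimal.}
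Consider the loss
\[
\mathrm{loss}(W)=\sum_{S\in\Coh}\ln\frac{|S|}{|S\cap R(W)|},
\]
which is a constant minus $\ln\NASH(W)$. A group with $j$ unrepresented members contributes at least $j/|S|\ge j/n$. By (a), it contributes at most $j/(|S|-j)\le2kj/n$.

Let $\tau$ be the number of cohesive groups that meet $P_i$. These are the large subsets of $N_{c_{i,0}}$ or $N_{c_{i,1}}$ that meet $P_i$, so $\tau$ does not depend on $i$. By (b), $\tau\ge2^{|H|}/4\ge n$. There are at most $\tau$ cohesive groups inside $H\cup X$. To see this, fix $v\in P_1$ and an injection $\iota:X\to P_1\setminus\{v\}$. Then $S\mapsto(S\cap H)\cup\iota(S\cap X)\cup\{v\}$ maps these groups injectively to cohesive groups that meet $P_1$.

Under $W_y$, a cohesive group that meets some $P_i$ has at most one unrepresented member, and a group inside $H\cup X$ has at most $|X|$. Therefore
\[
\mathrm{loss}(W_y)\le\frac{2k}{n}(k\tau+|X|\tau)\le\frac{4k|X|\tau}{n}.
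\]
Any other committee $W$ contains neither $c_{i,0}$ nor $c_{i,1}$ for some $i$, and so represents nobody in $P_i$. Each voter of $P_i$ lies in at least half of the $\tau$ groups that meet $P_i$, because adding that voter to such a group preserves cohesiveness. Hence
\[
\mathrm{loss}(W)\ge\frac{|P_i|\tau}{2n}=\frac{5k|X|\tau}{n}.
\]
The two bounds differ by at least $k|X|>\ln2$, so $\NASH(W)<\opt/2$.

\paragraph{Passing to the non-cohesive sets.}
We now compare the committees $W_y$. Below, $K_1,K_2,K_3$ denote quantities independent of $y$. The groups that meet $P_i$ contribute the same amount to $\ln\NASH(W_y)$ for all $y$, as one sees by exchanging the voters $(d_{i,0},1)$ and $(d_{i,1},1)$. Inside $H\cup X$, the committee $W_y$ represents $H$ and exactly $k$ further voters, namely the voters $(d_{i,y_i},1)$. So the sum of $\ln|S\cap R(W_y)|$ over \emph{all} large $S\subseteq H\cup X$ is also independent of $y$. It follows that
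\begin{equation}\label{eq:complement}
\ln\NASH(W_y)=K_1-\sum_{S\in\mathcal N}\ln|S\cap R(W_y)|,
\end{equation}
where $\mathcal N$ is the family of large subsets of $H\cup X$ that are not cohesive.

Say that $S\subseteq H\cup X$ \emph{marks} a literal $\ell$ if $X_\ell\not\subseteq S$. Then $S$ lies in the support of a test candidate exactly when it marks all literals of some forbidden set. If $S$ lies in the support of a choice candidate, it marks every literal, since $L\ge2$. Thus $\mathcal N$ consists of the large sets $S\subseteq H\cup X$ whose marked literals include no forbidden set.

A marked block has $\Lambda$ possible intersections with $S$, and an unmarked block has one. So the members of $\mathcal N$ that mark fewer than $r$ literals contribute between $0$ and
\[
\eta:=3^r\Lambda^{r-1}2^{|H|}\ln n
\]
to the sum in \eqref{eq:complement}.

\paragraph{Extracting $f(y)$.}
Every other $S\in\mathcal N$ is described uniquely by three pieces of data:
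\begin{itemize}
\item a valid triple $(x,z,D)$, whose satisfying assignment makes the marked literals true;
\item the set $H'=S\cap H$;
\item for each variable $w$, the nonempty set $Q_w\subseteq[L]$ of positions that $S$ misses in the block of the true literal of $w$.
\end{itemize}
The size $|S|=|H'|+|X|-\sum_w|Q_w|$ does not depend on the triple. Call $(H',Q)$ large if this size is at least $q$. Every large pair combines with every valid triple to give a member of $\mathcal N$.

Fix a large pair. Put $h=|H'|$, which is positive by (a), and let $J=\{i\in[k]:1\in Q_{d_{i,y_i}}\}$. The represented voter $(d_{i,y_i},1)$ is missing from $S$ exactly when $d_{i,y_i}$ is true and $i\in J$. Hence $\ln|S\cap R(W_y)|$ equals
\[
G(x,D):=\ln\big(h+k-|\{i\in D\cap J:x_i=y_i\}|\big).
\]
By \eqref{eq:valid}, its sum over all valid triples is
\begin{equation}\label{eq:split}
\sum_{x,z}\ \sum_{D:\,k-|D|\text{ odd}}G(x,D)\ +\ \sum_xf(x)\sum_{D\subseteq[k]}(-1)^{k-|D|}G(x,D).
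\end{equation}
The first term depends only on $h$ and $J$, by the substitution $x\mapsto x\oplus y$. In the second term, suppose that $i\notin J$ or $x_i\ne y_i$ for some $i$. Toggling the membership of $i$ in $D$ then preserves $G(x,D)$ and reverses the sign, so the inner sum vanishes. In the remaining case $J=[k]$ and $x=y$, and the inner sum is
\[
\sum_{j=0}^k(-1)^j\binom kj\ln(h+j)=-\lambda_h,\qquad
\lambda_h:=\int_{[0,1]^k}\frac{(k-1)!\;ds_1\cdots ds_k}{(h+s_1+\dots+s_k)^k}\ \ge\ n^{-k}.
\]
Here we wrote a $k$-th finite difference as an integral of the $k$-th derivative, and used $h+k\le n$.

Now sum \eqref{eq:split} over all large pairs. The number of large pairs with given $h$ and $J$ does not depend on $y$, because exchanging $Q_{d_{i,0}}$ and $Q_{d_{i,1}}$ preserves largeness. The total is therefore $K_2-\lambda f(y)$, where $\lambda$ is the sum of $\lambda_{|H'|}$ over the large pairs with $J=[k]$, and $\lambda$ does not depend on $y$.

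A pair is large whenever $H'$ is large, and at least half of the nonempty subsets of $[L]$ contain $1$. By (b) and \eqref{eq:L},
\[
\lambda\ \ge\ \frac{2^{|H|}}4\cdot\frac{\Lambda^r}{2^k}\cdot n^{-k}\ \ge\ 2\eta.
\]
Substituting into \eqref{eq:complement} gives
\[
K_3+\lambda f(y)-\eta\ \le\ \ln\NASH(W_y)\ \le\ K_3+\lambda f(y).
\]
If $f(y)<f(y^*)$, then $\ln\NASH(W_{y^*})-\ln\NASH(W_y)\ge\lambda-\eta\ge\eta>\ln2$, since $f$ takes integer values. Thus $\NASH(W_y)<\opt/2$ unless $y$ maximizes $f$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:winner} and~\ref{thm:near}]
\emph{Hardness.} Let $\xi(w,z)$ be a formula with $z\in\{0,1\}^s$ and $s\ge1$. Let $y=(y_1,w)$, padded with unused bits to a length $k\ge2$. With one new bit $z_0$, define
\[
\varphi(y,(z_0,z))=\begin{cases}\xi(w,z)&\text{if }y_1=1,\\ \mathbf 1[z_0=1\text{ or }z=0^s]&\text{if }y_1=0.\end{cases}
\]
Then $f(y)=2|\{z:\xi(w,z)=1\}|$ if $y_1=1$, and $f(y)=2^s+1$ if $y_1=0$. If some $w$ makes more than half of all $z$ satisfy $\xi$, every maximizer of $f$ has $y_1=1$. Otherwise every maximizer has $y_1=0$.

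Apply Lemma~\ref{lem:reduction}. In the first case, $c_{1,1}$ belongs to every committee with score at least $\opt/2$. In the second case it belongs to none. This proves $\NPPP$-hardness of both problems. Taking $w$ empty and padding $y$ to a prescribed length proves $\PP$-hardness for every fixed $k\ge2$.

\emph{Upper bounds.} JR committees exist and are exactly the committees with positive score, so we may restrict attention to them. For such a committee,
\[
\ln\NASH(W)=\sum_{j=1}^n\nu_j(W)\ln j,\qquad \nu_j(W)=|\{S\in\Coh:|S\cap R(W)|=j\}|.
\]
Each $\nu_j$ is a $\#\mathrm P$ function, and their sum is at most $2^n$. Rounding the logarithms to $O(n+\log(1/\epsilon))$ bits gives a function of $W$ that has polynomial bit length, is computable in polynomial time with a $\PP$ oracle, and differs from $\ln\NASH(W)$ by at most $\epsilon/2$. A maximizer of this function has score at least $\e^{-\epsilon}\opt\ge(1-\epsilon)\opt$. We can find one with an $\NPPP$ oracle, by binary search for the maximum followed by prefix search for the committee. For fixed $k$, we instead evaluate the function on all JR committees.
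\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
1. We sample uniformly from $\Coh$ by the method of \citet{klm89}. Choose a candidate $c$ with probability proportional to $\sum_{j\ge q}\binom{|N_c|}{j}$, and then a uniform subset $S\subseteq N_c$ of size at least $q$. Accept if $c$ is the first candidate, in a fixed order, whose support contains $S$. A trial is accepted with probability at least $1/m$, and an accepted set is uniform on $\Coh$.

For a JR committee, $-\ln s_S(W)$ lies in $[0,\ln n]$. Draw $O(k\log(2m)\log^2(2n)/\epsilon^2)$ independent groups, and let $\mu$ be their empirical distribution. By Hoeffding's inequality and a union bound over at most $m^k$ committees, with probability at least $5/6$ every JR committee satisfies
\[
\big|\E_{S\sim\mu}[\ln s_S(W)]-\ln\Sh_0(W)\big|\le\epsilon/2.
\]
Sampling takes expected polynomial time. By Markov's inequality, we can stop it after polynomial time at the cost of a further failure probability $1/6$. In that event we return a greedy JR committee.

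Run Algorithm~\ref{alg:main} on $\mu$ with the first pair from the proof of Theorem~\ref{thm:weighted}. Every argument $u$ that occurs is at most $1-1/n$. The integrand of $a(u)=\int_0^\infty\e^{-z}(1-u+uz)^{-1}dz$ is then at most $n\e^{-z}$, and its derivative has absolute value at most $2n^2$. Numerical integration thus evaluates $\Phi$ within $\epsilon/(4k)$ in polynomial time. With these estimates, each round increases the true potential by at most $\epsilon/(2k)$. The output satisfies JR because of the first loop, and it has $\E_\mu[\ln s_S(W)]\ge-\gamma-\epsilon/2$. With probability at least $2/3$ we obtain $\Sh_0(W)\ge\e^{-\gamma-\epsilon}\ge\e^{-\gamma}-\epsilon$.

2. We use the theorem of \citet{f98} in the form stated by \citet[Section~2]{kpv13}. For every $\delta>0$ there are constants $s$ and $b$ such that, given $k$ and a family of $bk$ subsets of a universe $U$, each of size $s$, it is NP-hard to distinguish the following cases.
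\begin{itemize}
\item Yes: some $k$ of the sets partition $U$.
\item No: any $\ell\le k$ of the sets cover at most a $1-(1-1/k)^\ell+\delta$ fraction of $U$.
\end{itemize}
Put $\delta=\epsilon/4$. We may assume $|U|=sk$, since otherwise the answer is No. We may also assume that $k$ exceeds any given constant, since otherwise exhaustive search decides the instance. So we can choose a constant $d\ge\max\{2,b/\delta\}$ for which $\theta^k\ge1/\e-\delta$ in Lemma~\ref{lem:omega}. The set $\Omega$ of that lemma then has polynomial size.

Take $U\times\Omega$ as the voter set. For each set $Y$ in the family, create a candidate with support $Y\times\Omega$. For each $j\in[dk]$, create a candidate with support $U\times\Omega_j$. Every support has size exactly $q$, so $\Coh$ consists of the distinct supports.

In the Yes case some committee represents everyone, and its mean share is $1$. In the No case, a committee with $\ell$ candidates of the first kind leaves unrepresented a fraction of the voters that is at least
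\[
(1-1/k)^\ell\theta^{k-\ell}-\delta\ \ge\ \theta^k-\delta\ \ge\ 1/\e-2\delta.
\]
The $dk$ groups $U\times\Omega_j$ have equal sizes and cover all voters equally often, so their arithmetic mean share is at most $1-1/\e+2\delta$. There are at most $bk\le\delta dk$ other cohesive groups. Hence $\Sh_0(W)\le\Sh_1(W)\le1-1/\e+3\delta<1-1/\e+\epsilon$. These instances have polynomially many cohesive groups, so a $(1-1/\e+\epsilon)$-approximate committee can be evaluated and distinguishes the two cases.
\end{proof}

\section{Supplementary material to Section~\ref{sec:domains}}

\begin{proof}[Proof of Theorem~\ref{thm:domains}]
\emph{CI domain.} Let $c_1,\dots,c_m$ be a CI order. Write $N_j=N_{c_j}$ and $N_0=N_{m+1}=\emptyset$. For a JR committee $W$ and a set $Y$ contained in some support, define
\[
F_W(Y)=\sum_{S\subseteq Y,\ |S|\ge q}\ln|S\cap R(W)|
=\sum_{\substack{i\ge1,\ i'\ge0\\ i+i'\ge q}}\binom{|Y\cap R(W)|}{i}\binom{|Y\setminus R(W)|}{i'}\ln i.
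\]
The second expression can be evaluated to any polynomial number of bits in polynomial time. The candidates approved by all members of a cohesive group $S$ form a nonempty interval. Hence exactly one $j$ has $S\subseteq N_j$ and $S\not\subseteq N_{j-1}$, and
\begin{equation}\label{eq:ci}
\ln\NASH(W)=\sum_{j=1}^m\big(F_W(N_j)-F_W(N_j\cap N_{j-1})\big).
\end{equation}

Let $a<b$ be consecutive indices of members of $W$, where we include $0$ and $m+1$ as artificial members. If $a<j\le b$, a voter in $N_j$ is represented exactly when she lies in $N_a\cup N_b$, because her approval set is an interval containing $c_j$. So the pair $(a,b)$ determines both the JR condition $|N_j\setminus R(W)|<q$ and the $j$-th term of \eqref{eq:ci}.

Form a directed acyclic graph on $\{0,\dots,m+1\}$. For $a<b$, include the arc $(a,b)$ if the JR condition holds for every $j\le m$ with $a<j\le b$. Its weight is the sum of the corresponding terms of \eqref{eq:ci}. Paths from $0$ to $m+1$ with exactly $k+1$ arcs correspond to JR committees, and the weight of a path is $\ln\NASH(W)$. Compute each arc weight within $\epsilon/(2k+2)$, and find a heaviest such path by dynamic programming. Its committee has score at least $\e^{-\epsilon}\opt\ge(1-\epsilon)\opt$.

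\emph{VI domain.} Keep one candidate for each inclusion-maximal support. This does not change $\Coh$. If at most $k$ candidates remain, any committee containing them is optimal. Otherwise $\opt$ is unchanged, because $\NASH(W)$ is monotone in $R(W)$. No remaining support contains another, so sorting these intervals by their left endpoints also sorts their right endpoints. In this order, the supports containing any given voter are consecutive. The reduced instance is therefore CI, and the first part applies.
\end{proof}

\end{document}
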